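# Discriminative Learning for Randomized Beam Search with Exponentially Many Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a search heuristic from one plan per problem when each problem may have exponentially many equally good plans. The convergence theorem of Xu, Fern and Yoon needs a beam wider than the number of nodes that rival the training plan, and equivalent solutions count as rivals. We show that, for a randomized form of beam search, this number can be replaced by a quantity $\kappa$ that may be exponentially smaller. Roughly, $\kappa$ is the number of rivals of a node times the probability that the teacher's plan visits that node. Suppose search trees have depth $T$ and branching factor $K$, and feature differences have norm at most $R$. Suppose some unit weight vector achieves $\kappa$, ranks non-rivals behind the teacher's nodes by a margin $\delta_1$, and ranks nothing ahead of them by more than $\delta_2$. Then our learner fails on $O((R/\delta_1)^2)$ problems in expectation over any infinite sequence, with expected beam size $O((1+\delta_2/\delta_1)\kappa T^3\log 2K)$. It needs neither the teacher's distribution nor the set of equivalent plans. For black-box search spaces we show that the linear dependence on $\kappa$ is unavoidable, and that the failure bound is optimal up to a factor logarithmic in the search budget.

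## 1 Introduction

A planner that faces many problems from one domain can use the plans it has seen to learn a heuristic. The discriminative approach trains the heuristic only to order nodes well enough for search to succeed [Collins and Roark, 2004; Daumé III and Marcu, 2005; Chrestien *et al.*, 2023]. Xu *et al.* [2007] brought this approach to planning with their algorithm LaSO\*, and they identified its main obstacle. A planning problem usually has a huge number of equally good plans, and the learner is shown one. LaSO\* tries to keep that plan on the beam, so its convergence theorem requires room for everything that looks as good. They attribute the failure of LaSO\* in the Philosopher domain to this effect.

Later work has addressed parts of the difficulty. Perceptron analyses of beam search [Xu *et al.*, 2009; Huang *et al.*, 2012] still ask that labeled targets stay on the beam, so alternative solutions must be labeled, outranked, or paid for in width. Joshi *et al.* [2025] settle the sample complexity of learning a finite reward class from arbitrary correct demonstrations, but do not address the cost of searching an exponentially large answer space. Randomized backtracking and particle methods can exploit many solutions, and can even sample from them [Sinclair and Jerrum, 1989; Rohatgi *et al.*, 2025; Golowich *et al.*, 2026]. Their guarantees assume that we are given a *calibrated* score, whose numerical values approximate the distribution of solutions at each depth. A discriminative heuristic supplies only an ordering.

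The main contribution of this paper is a convergence theorem that allows many solutions and assumes only that a linear heuristic orders nodes suitably, with a margin. We let the teacher draw its plan from an unknown distribution, which may be a point mass. The number of rivals is replaced by a *load* $\kappa$, in which solutions share the cost of their common rivals. For $k$ independent processes and uniformly random shortest plans, the number of rivals can exceed $k!-1$ while the load is at most $e$. The algorithm takes expected time polynomial in $\kappa,T,K$ and $\delta_2/\delta_1$ per search and per update. It retains a Perceptron-type bound on the total number of unsolved problems. To our knowledge, no earlier guarantee of this kind is independent of the number of unlabeled solutions.

Two changes to LaSO\* are needed. The search keeps a node with probability inversely proportional to its estimated rank. The learner updates where keeping the teacher's node measurably changes the chance of finding *any* solution. Our key result, which needs no assumption on the heuristic, is that such steps expose a genuine ranking error from a single plan.

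Below we give the problem setup and review the earlier theorem. We then describe the algorithm and prove convergence, and we finish with examples and lower bounds.

## 2 Learning from One of Many Plans

**Search Spaces.** A problem $x$ defines a rooted tree of depth at most $T$ in which each node has at most $K$ successors. As in [Xu *et al.*, 2007], a node is a sequence of states starting at the initial state. We write $D_j$ for the nodes at depth $j$. Some non-root nodes are goals, and the planner recognizes a goal when it generates one. A plan is a path $y=(n^*_0,\dots,n^*_\ell)$ from the root to a goal.

**Teachers.** A teacher for $x$ is a probability distribution over its plans. Let $\mu(n)$ be the probability that the teacher's plan contains $n$, so that $\sum_{n\in D_j}\mu(n)\le1$. We call $n$ *visited* if $\mu(n)>0$. The learner does not know $\mu$.

**Learning Protocol.** Problems $x_1,x_2,\dots$ arrive one at a time. An adversary may choose each problem and its teacher in light of all earlier rounds. If the planner finds any plan, the round ends. Otherwise the round is a *failure*, and the planner receives one plan freshly drawn from the teacher. Failures thus count both unsolved problems and calls to the teacher.

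**Heuristics.** A linear heuristic has the form $H(n)=w\cdot F(n)$, and lower values are preferred. We assume $\|F(m)-F(n)\|\le R$ whenever $n$ is visited and $m$ has the same depth. Running times count node generations, feature operations and arithmetic operations.

## 3 Learning from a Fixed Target Plan

Ordinary beam search expands its beam and retains the $b$ best successors. When the target node $n^*_j$ is lost, LaSO\* adds to $w$ a multiple of the difference between the beam's mean feature vector and $F(n^*_j)$.

A unit vector has *beam margin* $(b',\delta_1,\delta_2)$ if, at each depth, all but $b'$ of the non-target nodes score at least $\delta_1$ above the target, and none scores more than $\delta_2$ below it. Xu *et al.* [2007] prove that if such a vector exists and $b>(1+\delta_2/\delta_1)b'$, then LaSO\* makes at most $\big(bR/(\delta_1(b-b')-\delta_2b')\big)^2$ updates.

Every node with the same features as the target counts toward $b'$, whatever the weights are. Once such nodes greatly outnumber the beam, losing the target is routine and usually harmless. The learner must find the losses that matter, without being told which other nodes lead to solutions.

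## 4 Learning Heuristics with Many Solutions

Figure 1 gives the algorithm. It has one integer parameter $b\ge1$.

**Rank-Sampled Beam Search.** Each node on the beam carries a *multiplicity* $u(n)\ge1$, the number of nodes that it stands for. Successors inherit the multiplicity of their parent. For a set $C$ of candidates and $n\in C$, define

$$r(n)=\sum_{m\in C:\ H(m)\le H(n)}u(m),\qquad p(n)=\min\Big\{1,\ \frac{b\,u(n)}{r(n)}\Big\}.\tag{1}$$

Thus $r(n)$ estimates the rank of $n$ in its whole level. To *prune* $C$, we keep each $n$ independently with probability $p(n)$, and divide the multiplicity of each kept node by $p(n)$. To prune with $n$ *forced*, we do the same, except that $n$ is kept with certainty. Its multiplicity is still divided by $p(n)$.

Inverse-probability multiplicities go back to Knuth [1975], and thresholded resampling to Fearnhead and Clifford [2003]. Sampling in inverse proportion to rank appears in the $1/k$ ensemble of Hesselbo and Stinchcombe [1995] and in all-distances sketches [Cohen, 2014]. Aldous and Vazirani [1994] gave an early analysis of population search on trees.

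**Pivotal Updates.** After a failure, the learner runs the search with the teacher's nodes forced. At each step it estimates how much the current forcing changes the success probability of an otherwise unaided search. A large change makes it likely to stop and report a node ranked no worse than the teacher's node.

Forcing a reference path is the device of conditional particle filters [Andrieu *et al.*, 2010], and rollouts are standard in learning to search [Chang *et al.*, 2015]. The new ingredient is to select the update by the squared influence of the teacher's node.

```
PivotLearn(b)
  w ← 0
  for t = 1, 2, ...
    run RankSearch(x_t, w·F) independently, up to ⌈2 log₂(t+1)⌉ times
    if no run succeeds then                         // a failure
      obtain a plan y from the teacher
      if Pivot(x_t, y, w·F) returns (m, n) then w ← w + F(m) − F(n)

RankSearch(x, H)
  B ← {root};  u(root) ← 1
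  for j = 1, ..., T
    C ← successors of B
    if C contains a goal then return it
    B ← prune C

Pivot(x, y, H)
  B ← {root};  u(root) ← 1
  for j = 1, ..., T
    C ← successors of B;  n ← the node of y at depth j
    if C contains a goal then return nothing
    finish RankSearch from C, b times, with n forced at step j only
    finish RankSearch from C, b times, with nothing forced
    Î ← (success rate of first batch) − (success rate of second batch)
    with probability min{1, T·Î²}
      draw m from {m ∈ C : H(m) ≤ H(n)} with probability u(m)/r(n)
      return (m, n)
    B ← prune C with n forced
```

Figure 1: The learning algorithm. All random choices use fresh coins.

## 5 Convergence of PivotLearn

We first define the quantity that replaces $b'$.

**Definition 1 (Load).** *Suppose each visited node $n\in D_j$ is assigned a set $A(n)\subseteq D_j$ of rivals. Let $\nu(m)=\max\{\mu(n):m\in A(n)\}$, where an empty maximum is $0$. The load of the assignment is $\max_j\sum_{m\in D_j}\nu(m)$.*

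Each rival is charged once, at the largest visit probability among the nodes it competes with.

**Definition 2 (Load Margin).** *Let $\kappa\ge1$, $\delta_1>0$ and $\delta_2\ge0$. A unit vector $w^*$ has load margin $(\kappa,\delta_1,\delta_2)$ on a problem and its teacher if the sets*

$$A(n)=\{m\in D_j:\ w^*\cdot F(m)-w^*\cdot F(n)<\delta_1\}\tag{2}$$

*have load at most $\kappa$, and $w^*\cdot F(m)-w^*\cdot F(n)\ge-\delta_2$ for every $j$, every visited $n\in D_j$ and every $m\in D_j$.*

The second condition always holds with $\delta_2=R$. The next proposition interprets the first, and shows that it covers both beam margins and calibrated log-linear scores.

**Proposition 1.**

*(a) For the sets (2), let $c=\max_n\mu(n)|A(n)|$. The load lies between $c$ and $c(1+T\ln K)$.*

*(b) For a deterministic teacher, beam margin $(b',\delta_1,\delta_2)$ with $\delta_1>0$ implies load margin $(b'+1,\delta_1,\delta_2)$.*

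*(c) Suppose $v\ne0$ and $\mu(n)\le c\,e^{-v\cdot F(n)}/Z_j$ for all $j$ and $n\in D_j$, where $Z_j=\sum_{m\in D_j}e^{-v\cdot F(m)}$. Then $v/\|v\|$ has load margin $(ec,1/\|v\|,R)$.*

*Proof.* (a) Every $m\in A(n)$ has $\nu(m)\ge\mu(n)$, which gives the lower bound. Now sort $D_j$ by score. If the $i$th node is in $A(n)$, then $|A(n)|\ge i$, so this node has $\nu\le c/i$. Sum over $i\le K^T$.

(b) Here $\nu$ is the indicator of $A(n^*_j)$, which contains the target and at most $b'$ other nodes.

(c) If $m\in A(n)$, then $e^{-v\cdot F(n)}<e^{1-v\cdot F(m)}$. Hence $\nu(m)\le ec\,e^{-v\cdot F(m)}/Z_j$. □

We can now state the main result.

**Theorem 1.** *Suppose one unit vector has load margin $(\kappa,\delta_1,\delta_2)$ in every round, and let*

$$b\ \ge\ 12\Big(1+\frac{\delta_2}{\delta_1}\Big)\kappa T^2 .$$

*Then the expected number of failures of PivotLearn, over the entire infinite sequence, is at most*

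$$256\,(R/\delta_1)^2+4 .$$

*Round $t$ uses at most $\lceil2\log_2(t+1)\rceil$ searches, and at most $2bT+1$ more if it is a failure. Each search has expected beam size at most $1+b(2+T\ln2K)$ at every depth.*

The theorem rests on the following property of Pivot, which uses neither linearity nor a margin.

**Theorem 2.** *Fix a problem, a teacher, any real-valued heuristic $H$, and any rival sets of load at most $\kappa$. Let $\alpha$ be the probability that RankSearch succeeds with $H$. If Pivot is run on a plan drawn from the teacher, then*

*(a) it returns a pair with probability at least $3/8-\alpha/2$;*

*(b) it returns a pair $(m,n)$ with $m\in A(n)$ with probability at most $T^2(\kappa+2)/(4b)$.*

Pivot does not know the rival sets, so (b) holds for every choice of them. For example, the sets $A(n)=\{m\in D_j:\mu(m)\ge\mu(n)/\kappa\}$ always have load at most $\kappa$. Hence, for $b\gg\kappa T^2$, an unreliable search and one plan yield a ranking error with constant probability: $H$ ranks $m$ no worse than $n$, although the teacher visits $n$ over $\kappa$ times as often.

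We need three lemmas. The first bounds the size of the beam.

**Lemma 1.** *In a search with at most one forced node per step, possibly stopped early, the expected beam size at each depth is at most $1+b(2+T\ln2K)$.*

*Proof.* Let $U_j$ be the total multiplicity of the candidates at step $j$, or $0$ if the search has ended. Pruning preserves the expected multiplicity of each unforced node. A forced node receives multiplicity $\max\{u(n),r(n)/b\}\le U_j$. Hence $\mathbb E\,U_j\le(2K)^j$.

Sort the candidates $n_1,n_2,\dots$ by $H$, and put $S_i=u(n_1)+\dots+u(n_i)$. Then $r(n_i)\ge S_i$ and $S_1\ge1$. Also $u(n_i)/S_i\le\ln(S_i/S_{i-1})$ for $i\ge2$. It follows that $\sum_np(n)\le b(1+\ln(1+U_j))$. Apply Jensen's inequality, and add one for the forced node. □

A *history* for step $j$ is a sequence $h=(B_0,\dots,B_{j-1})$ of beams with which the search reaches its $j$th pruning, having generated no goal. It determines the candidates at step $j$ and their multiplicities $u_h(n)$ before pruning. We set $u_h(n)=0$ for other nodes of $D_j$. Let $P(h)$ be the probability of $h$ under RankSearch. For $n\in D_j$, let $P_n(h)$ be its probability when the ancestors of $n$ at depths $1,\dots,j-1$ are forced.

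**Lemma 2.** *For every $n\in D_j$ and every history $h$ for step $j$, we have $P_n(h)=P(h)\,u_h(n)$. In particular, $\sum_hP(h)\,u_h(n)\le1$.*

*Proof.* If $n$ is not a candidate under $h$, both sides vanish. Otherwise, $P(h)$ is a product with a factor $p$ for every kept node and a factor $1-p$ for every discarded node. These values of $p$ are determined by $h$. Forcing removes exactly the factors of the ancestors of $n$, and their product is $1/u_h(n)$. □

Given $h$, let $S$ indicate that the unforced continuation of the search succeeds. Let $X_n$ indicate that it keeps candidate $n$ at step $j$. The *influence* of $n$ is

$$I_h(n)=\mathbb E[S\mid h,X_n=1]-\mathbb E[S\mid h].$$

It vanishes when $p(n)=1$. The estimate $\hat I$ in Pivot has mean $I_h(n)$ and variance at most $1/(2b)$. The next lemma is the standard bound on first-level Fourier weight (see [O'Donnell, 2014]). It says that few candidates can be influential at once.

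**Lemma 3.** *For every history $h$, $\sum_np(n)I_h(n)^2\le1/4$, where the sum is over the candidates.*

*Proof.* For candidates with $p(n)<1$, the variables $\xi_n=(X_n-p(n))/\sqrt{p(n)(1-p(n))}$ are orthonormal and have mean zero. Moreover $\mathbb E[S\xi_n\mid h]=I_h(n)\sqrt{p(n)/(1-p(n))}$. By Bessel's inequality, the squares of these numbers sum to at most $\operatorname{Var}(S\mid h)\le1/4$. □

*Proof of Theorem 2.* (a) Define $G_j$ according to the state of Pivot after $j$ steps:

- If it is still running, $G_j$ is the success probability of an unforced search continued from its current beam.
- If it has generated a goal, $G_j=1$.
- If it has returned a pair, $G_j=0$.

Then $G_0=\alpha$. Since the teacher's plan is forced and ends in a goal, $G_T$ is the indicator that no pair is returned.

Condition on the plan and on everything before step $j$. If Pivot has ended, or generates a goal at step $j$, then $G_j=G_{j-1}$. Otherwise let $I$ be the influence of the teacher's node. Let $a=\mathbb E\min\{1,T\hat I^2\}$ be the probability of returning a pair at this step. Every $z\le1$ satisfies

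$$z\le\frac1{4T}+\min\{1,Tz^2\},$$

because $T(z-\frac1{2T})^2\ge0$. Taking $z=\hat I$ and averaging gives $I\le\frac1{4T}+a$.

Forced pruning uses fresh coins and leaves an expected success probability of $G_{j-1}+I\ge0$. So the conditional expectation of $G_j$ is

$$(1-a)(G_{j-1}+I)\ \le\ G_{j-1}+\frac1{4T}+a .$$

Let $\pi$ be the probability of returning a pair. Taking expectations and summing over $j$ gives $1-\pi\le\alpha+\frac14+\pi$, which is (a).

(b) Fix a step $j$. The probability that the teacher's node is $n$ and that Pivot reaches this step with history $h$ is at most $\mu(n)P_n(h)$. Given this event, it returns a pair with probability at most $T\,\mathbb E\hat I^2\le T\big(I_h(n)^2+\frac1{2b}\big)$. The node it then draws is a rival of $n$ with probability

$$\phi_h(n)\le\min\Big\{1,\ \frac1{r(n)}\sum_{m\in A(n)}u_h(m)\Big\}.$$

We use $\sum_{n,h}\mu(n)P_n(h)\le1$ for the variance term and Lemma 2 for the other term. The probability of returning a rival at step $j$ is then at most

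$$\frac T{2b}+T\sum_hP(h)\sum_n\mu(n)\,u_h(n)\,I_h(n)^2\,\phi_h(n).\tag{3}$$

Only visited candidates with $p(n)<1$ contribute to the inner sum. For these, (1) gives $u_h(n)/r(n)=p(n)/b$. By the definition of $\nu$,

$$\mu(n)\sum_{m\in A(n)}u_h(m)\ \le\ Y_h:=\sum_{m\in D_j}\nu(m)\,u_h(m),$$

and $Y_h$ does not depend on $n$. By Lemma 3, the inner sum in (3) is therefore at most

$$\frac{Y_h}b\sum_np(n)I_h(n)^2\le\frac{Y_h}{4b}.$$

A second use of Lemma 2 gives $\sum_hP(h)Y_h\le\sum_m\nu(m)\le\kappa$. Hence (3) is at most $T(\kappa+2)/(4b)$. Summing over the at most $T$ steps proves (b). □

*Proof of Theorem 1.* The cost bounds follow from Figure 1 and Lemma 1, viewing each rollout together with its prefix as one search. For the failure bound we adapt the argument of Novikoff [1962].

Let $w^*$ be the given vector, take the rival sets (2), and put $\rho=1+\delta_2/\delta_1$. Since $\kappa+2\le3\kappa$, Theorem 2(b) shows that a call to Pivot returns a rival with probability at most $1/(16\rho)$.

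Let $\Delta$ be the change in $w$ on a failure, with $\Delta=0$ if no pair is returned. A returned pair has $w^*\cdot\Delta\ge\delta_1$ if $m\notin A(n)$, and $w^*\cdot\Delta\ge-\delta_2$ otherwise. Condition on everything before the teacher's plan is drawn, and let $\pi$ be the probability of returning a pair. Then

$$\mathbb E[w^*\cdot\Delta]\ \ge\ \delta_1\pi-\frac{\delta_1+\delta_2}{16\rho}=\delta_1\Big(\pi-\frac1{16}\Big).\tag{4}$$

Call a round *hard* if one search with the current weights succeeds with probability at most $1/2$, and *easy* otherwise. On a hard failure, Theorem 2(a) gives $\pi\ge1/8$, so (4) is at least $\delta_1/16$. On an easy failure, (4) is at least $-\delta_1/16$. An easy round $t$ is a failure with probability at most $(t+1)^{-2}$, so the expected number of easy failures is less than $1$.

Let $M$ be the number of failures in the first $N$ rounds, and let $w$ be the weights afterwards. We have shown that

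$$\mathbb E[w^*\cdot w]\ge\frac{\delta_1}{16}(\mathbb EM-2).$$

Every returned pair has $H(m)\le H(n)$. So each update has nonpositive inner product with the current weights, and adds at most $R^2$ to their squared norm. Thus $\mathbb E[w^*\cdot w]\le\mathbb E\|w\|\le R\sqrt{\mathbb EM}$. With $\beta=16R/\delta_1$ we obtain

$$\mathbb EM-2\le\beta\sqrt{\mathbb EM}\le\tfrac12(\beta^2+\mathbb EM).$$

Hence $\mathbb EM\le\beta^2+4$ for every $N$, and monotone convergence finishes the proof. □

For a deterministic teacher, Theorem 1 needs a beam larger than that of Xu *et al.* by a factor $O(T^3\log2K)$. Its advantage is that $\kappa$ can be exponentially smaller than $b'$.

The theorem also gives a batch guarantee. Train on $N$ independent problems from one distribution, and keep the weights from the start of a uniformly random round. With $\lceil2\log_2(N+1)\rceil$ searches, these weights fail on a fresh problem with probability at most $(256(R/\delta_1)^2+4)/N$.

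We record three further consequences. The first shows that calibration is unnecessary for search, even when there is no learning.

**Corollary 1.** *Let $H$ be any heuristic. If, for some teacher, the sets $A(n)=\{m\in D_j:H(m)\le H(n)\}$ have load at most $\kappa$, then RankSearch with $b\ge6\kappa T^2$ succeeds with probability at least $1/2$.*

*Proof.* Every returned pair has $m\in A(n)$, and $\kappa\ge1$. So Theorem 2 gives $3/8-\alpha/2\le1/8$. □

The second allows occasional plans that violate the load condition.

**Corollary 2.** *Suppose that in each round a set of plans of probability at most $1/(32(1+\delta_2/\delta_1))$ is declared exceptional. Compute the load with $\mu(n)$ replaced by the probability that the plan contains $n$ and is not exceptional. If $R$ and $\delta_2$ remain valid for all plans, then Theorem 1 holds with its lower bound on $b$ doubled.*

*Proof.* With the new $\mu$, the proof of Theorem 2(b) bounds the probability that the plan is not exceptional and a rival is returned. This is at most $1/(32\rho)$. Exceptional plans add at most $1/(32\rho)$, so (4) still holds. □

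The third shows that the teacher need not randomize when the other solutions are symmetric copies of its own. A *symmetry* is an automorphism of the rooted search tree that preserves features and goals. The learner need not know the symmetries.

**Corollary 3.** *Let the plans be chosen by an adversary, and let $O_j$ be the orbit of $n^*_j$ under the symmetries. Suppose one unit vector satisfies the $\delta_2$ condition for these plans, and its sets (2) satisfy $|A(n^*_j)|\le\kappa|O_j|$ at every depth and in every round. Then the conclusion of Theorem 1 holds for the same $b$.*

*Proof.* Pivot refers only to the tree, the features and the goals, and it treats ties symmetrically. So the joint distribution of $\Delta$ and of whether a pair is returned is unchanged if a uniformly random symmetry is applied to the plan. The resulting teacher is uniform on each $O_j$, and all nodes of $O_j$ have the same rivals. Its load is $\max_j|A(n^*_j)|/|O_j|\le\kappa$. Hence (4) and Theorem 2(a) hold for the original plan, and the rest of the proof is unchanged. □

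## 6 Examples and Lower Bounds

**Permutable Actions.** We first compare the two margins in a domain that isolates the reordering problem. There are $k$ processes, each at a vertex of a fixed finite directed graph with vertex set $V$. An action moves one process along an edge, and the aim is to bring every process to a goal vertex. For each $s\in V$, one feature counts the processes at $s$. The domain is easy to solve by other means, and we use it only to compare parameters.

**Proposition 2.** *If the teacher picks a uniformly random shortest plan, then one unit vector has load margin $(e,\delta_1,\delta_2)$ on all solvable problems, with $\delta_2/\delta_1=O(k)$ and $R/\delta_1=O(k^3)$. If all processes start at the same non-goal vertex, every beam margin with $\delta_1>0$ has $b'\ge k!-1$.*

*Proof.* Let $d_s$ be the distance from $s$ to the goal vertices, and let $c_s$ be the number of shortest paths. Put $\theta_s=\ln(d_s!/c_s)$. If no goal is reachable from $s$, put $d_s=k|V|$ and $\theta_s=0$.

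Let $\ell$ be the shortest plan length. A node at depth $j\le\ell$ is visited exactly when $d\cdot F(n)=\ell-j$. Otherwise $d\cdot F(n)\ge\ell-j+1$. A visited node has $(\ell-j)!\,e^{-\theta\cdot F(n)}$ shortest completions, so $\mu(n)\propto e^{-\theta\cdot F(n)}$ among the visited nodes of a level.

Take $v=\theta+(1+2k\|\theta\|_\infty)\,d$, $w^*=v/\|v\|$ and $\delta_1=1/\|v\|$. No unvisited node is a rival, and a visited rival $m$ of $n$ has $\mu(n)<e\,\mu(m)$. So $\nu\le e\mu$ and the load is at most $e$. We may take $\delta_2=2k\|\theta\|_\infty\delta_1$ and $R=2k$, and $\|v\|=O(k^2)$.

For the last claim, renaming the processes maps the final node of a plan to $k!$ distinct nodes with the same features. □

**Ranking Versus Truncation and Calibration.** The next example shows why the search had to change. It also shows that a load margin does not yield a calibrated score, even through a nonlinear function of the features.

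**Proposition 3.** *For each $k\ge1$ there are two problems with teachers, with one feature, $K=4$, $T=k+2$ and $R=1$, on which $w^*=1$ has load margin $(2,1,1)$ and the following hold.*

*(a) For every function $f$ of the feature, ordinary beam search with heuristic $f$, width $b$ and uniformly random tie-breaking solves one of the problems with probability at most $b\,2^{-k}$.*

*(b) For every positive function $g$ of the feature, in one of the problems the distribution on $D_{k+1}$ proportional to $g$ gives mass at most $2^{-k/2}$ to nodes that lie on plans.*

*Proof.* Nodes are *good*, *bad* or *lures*, and the root is good. The successors are as follows.

- At depths below $k$, a good node has two good and two bad successors, and a bad node has four bad successors.
- At depth $k$, a good node has one good successor and one lure, and a bad node has one bad successor.
- At depth $k+1$, a good node has one good successor, which is a goal. Other nodes have none.

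In problem $i\in\{0,1\}$, lures, good nodes and bad nodes have features $i-1$, $i$ and $i+1$ respectively. The teacher is uniform over the $2^k$ plans. The rivals are the good nodes and the lures, so the load is $2$.

(a) We may assume $b\le2^k$. If $f(\text{bad})\le f(\text{good})$, the expected fraction of good nodes on the beam falls by a factor of at least two at each of the first $k$ steps. The success probability is then at most $b2^{-k}$. If $f(\text{lure})<f(\text{good})<f(\text{bad})$, the beam at depth $k$ consists of $b$ good nodes. Their lures fill the next beam, and the search fails. If $f(1)\le f(0)$, problem 0 is in the first case. Otherwise problem 1 is in one of the two cases.

(b) The masses in the two problems are at most $g(0)/(g(0)+(2^k-1)g(1))$ and $g(1)/g(0)$. The first is at most $2^{-k/2}$ if $g(1)\ge2^{-k/2}g(0)$, and the second is otherwise. □

**Lower Bounds.** A *black-box* algorithm inspects a problem only by querying nodes that it has generated. A query reveals the node's features, successors and goal status. The algorithm may use any representation, any search strategy and unlimited computation.

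**Theorem 3.** *(a) For all integers $k,L\ge1$ and $a\ge0$ there is a family of problem distributions, with $K=2$ and $T=a+k+L$, with the following properties.*

- *Every problem has $2^{a+k}$ plans, and its teacher is uniform on $2^a$ of them.*
- *For each distribution, one unit vector has load margin $(2^k,\delta_1,0)$ on all its problems, with $R/\delta_1=L$. This vector scores a node $0$ if it lies on a plan, and at least $\delta_1$ otherwise.*
- *Suppose a black-box algorithm sees any number of training problems with teacher plans, makes at most $Q$ queries on them, and makes at most $q$ queries on a fresh problem. For some distribution in the family, it solves the fresh problem with probability at most $(q+1)2^{-k}+(Q+q+1)2^{-L}$.*

*(b) For all $N,L\ge1$ there is a random sequence of $N$ problems with $K=2$, $T=L$, a common vector of load margin $(1,\delta_1,0)$, and $(R/\delta_1)^2=2NL$. On this sequence, every black-box algorithm making fewer than $2^{L-1}$ queries in attempting each problem has at least $(R/\delta_1)^2/(4L)$ expected failures.*

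*Proof.* (a) A distribution is indexed by $\sigma\in\{0,1\}^L$. A problem is indexed by a uniformly random $z\in\{0,1\}^k$. A path first chooses $a$ free bits and then a string $z'\in\{0,1\}^k$.

- If $z'=z$, a corridor of $L$ further steps leads to a goal.
- If $z'\ne z$, the path chooses $L$ further bits $v$, and ends in a goal exactly when $v=\sigma$.

There are $2L$ features, with unit vectors $\mathbf e_{i,0},\mathbf e_{i,1}$. A node with $z'\ne z$ that has chosen $v_1,\dots,v_l$ has feature vector $\sum_{i\le l}\mathbf e_{i,v_i}$. All other nodes have feature vector $0$. The teacher picks the free bits uniformly and takes the corridor.

The vector $w^*=L^{-1/2}\sum_i\mathbf e_{i,1-\sigma_i}$ scores a node in proportion to its disagreements with $\sigma$. Take $\delta_1=L^{-1/2}$ and $R=\sqrt L$. At depths $j\ge a$ there are at most $2^{a+k}$ rivals, each charged $2^{-a}$. At smaller depths the charges sum to $1$. This proves the first two properties.

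Now draw $\sigma$ uniformly. Consider a simulation in which no leaf outside a corridor is a goal, and the fresh problem has no corridor. The algorithm's behavior in the simulation is independent of $\sigma$ and of the fresh problem's $z$. The real run agrees with the simulation and fails, unless some simulated query or the simulated output is a leaf with $v=\sigma$, or is a node of the fresh problem with $z'=z$. A union bound gives the stated probability on average over $\sigma$, and hence for some $\sigma$.

(b) Take $N$ complete binary trees of depth $L$, each with one independent uniformly random goal leaf. Give every node of every tree its own indicator feature. Let $w^*$ equal $-(NL)^{-1/2}$ on the non-root nodes of the $N$ plans and $0$ elsewhere. Then $\delta_1=(NL)^{-1/2}$, $R=\sqrt2$, and the load is $1$. Neither the features nor earlier rounds carry information about the current goal. The queries and the output cover at most half of the leaves, so each round is a failure with probability at least $1/2$. □

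Part (a) shows that search effort linear in $\kappa$ is necessary unless training effort is exponential in $R/\delta_1$. With $a=0$, it shows that the dependence on $b'$ in [Xu *et al.*, 2007] is not a defect of LaSO\*. For arbitrary plans, no black-box method with subexponential training avoids it, even when a perfect linear heuristic exists. In this family, at a fixed number of plans, each bit of teacher entropy halves both the lower bound and the width required by Theorem 1.

## 7 Summary and Future Work

We have shown that a large number of solutions need not prevent discriminative learning of search heuristics. Under a load margin, rank-sampled search with pivotal updates achieves a Perceptron-type failure bound, with a beam proportional to the load. In the black-box model this dependence cannot be improved. A small load asks the features to order nodes roughly by how often the teacher visits them. This is more than separating solvable nodes from dead ends, and Theorem 3 shows that separation alone is not enough.

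Several questions remain. Our results are theoretical, and the factor $T^3$ and the cost of the rollouts may well be reducible. The analysis treats nodes as paths, and it would be useful to allow duplicate states to be merged. Finally, Theorem 2 applies to arbitrary heuristics, so the pairs that Pivot returns could be used to train nonlinear rankers or to guide the induction of new features.

## References

[Aldous and Vazirani, 1994] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *FOCS*, 1994.

[Andrieu *et al.*, 2010] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. Royal Statistical Society B*, 72, 2010.

[Chang *et al.*, 2015] K.-W. Chang, A. Krishnamurthy, A. Agarwal, H. Daumé III, and J. Langford. Learning to search better than your teacher. In *ICML*, 2015.

[Chrestien *et al.*, 2023] L. Chrestien, T. Pevný, S. Edelkamp, and A. Komenda. Optimize planning heuristics to rank, not to estimate cost-to-goal. In *NeurIPS*, 2023.

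[Cohen, 2014] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *PODS*, 2014.

[Collins and Roark, 2004] M. Collins and B. Roark. Incremental parsing with the perceptron algorithm. In *ACL*, 2004.

[Daumé III and Marcu, 2005] H. Daumé III and D. Marcu. Learning as search optimization: Approximate large margin methods for structured prediction. In *ICML*, 2005.

[Fearnhead and Clifford, 2003] P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. *J. Royal Statistical Society B*, 65, 2003.

[Golowich *et al.*, 2026] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[Hesselbo and Stinchcombe, 1995] B. Hesselbo and R. B. Stinchcombe. Monte Carlo simulation and global optimization without parameters. *Physical Review Letters*, 74, 1995.

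[Huang *et al.*, 2012] L. Huang, S. Fayong, and Y. Guo. Structured perceptron with inexact search. In *NAACL*, 2012.

[Joshi *et al.*, 2025] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

[Knuth, 1975] D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29, 1975.

[Novikoff, 1962] A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Rohatgi *et al.*, 2025] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[Sinclair and Jerrum, 1989] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82, 1989.

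[Xu *et al.*, 2007] Y. Xu, A. Fern, and S. Yoon. Discriminative learning of beam-search heuristics for planning. In *IJCAI*, 2007.

[Xu *et al.*, 2009] Y. Xu, A. Fern, and S. Yoon. Learning linear ranking functions for beam search with application to planning. *Journal of Machine Learning Research*, 10:1571–1610, 2009.
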